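# Individual heterogeneity with generated regressors at no asymptotic cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

A control function is evaluated at a first-stage residual, and estimating that residual normally adds a term to the influence function. Ding and Shi (2024) base inference for heterogeneous structural models on a score without this term. With least squares residuals, that is incorrect in general. We show that it becomes correct for every smooth second stage if the residuals are generated differently, provided that their conditional density is positive and Lipschitz at a fixed lower endpoint. For a first stage of Hölder smoothness $\beta$ in $d$ variables, our generated regressors reproduce smooth sample moments of the true residuals up to $n^{-r+\epsilon}$ for any $\epsilon>0$, where

$$r=\min\Big\{\frac{\beta}{d},\ \frac{2\beta+d}{2\beta+2d}\Big\}.$$

No method achieves a larger exponent. The generated regressor is therefore asymptotically free when $\beta>d/2$, and this threshold is sharp. The construction uses no first-stage Riesz representer, no independence assumption, and no smoothness in the instruments beyond that of the first stage. In the linear triangular model with independent instruments and two sharp endpoints, the variance with observed residuals can be approached using learners that are merely consistent.

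## 1 Introduction

Structural models with individual heterogeneity let their coefficients vary with observed characteristics. When the treatment is endogenous, a standard remedy is to control for a function of the residual from a first-stage equation. That residual has to be estimated, often nonparametrically.

Since Pagan (1984), econometricians have expected to pay for this step. Hahn and Ridder (2013) derive the term that a nonparametric first stage contributes to the influence function. Escanciano and Pérez-Izquierdo (2026) estimate this term automatically within the double machine learning (DML) framework of Chernozhukov et al. (2018). Their correction removes the first-stage bias, but the first-stage noise remains in the limit distribution.

Ding and Shi (2024) aim for more. They add a control function to the heterogeneous-parameter model of Farrell et al. (2020) and use the score that would apply if the residual were observed. This would allow inference for any smooth loss with no first-stage calculation. However, the score is not orthogonal to the first stage, as we show in Section 5.1. We ask whether their conclusion can be reached by some other way of generating the regressor.

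One of their regularity conditions suggests how. Their Assumption 4 gives the residual a density bounded away from zero on a compact support, so the density jumps at the endpoint. Observations near such an endpoint carry far more information about the first stage than least squares extracts. Boundary estimators use this information, but they converge faster than $n^{-1/2}$ only when $\beta>d$.

Our main contribution is to determine the cost of a generated regressor in this setting, for every smoothness and dimension. We correct a pilot first stage by counting residuals near the endpoint at several spatial scales, and we prove that the resulting exponent is minimax. The cost is below the sampling error as soon as $\beta>d/2$. This is exactly the smoothness at which least squares reaches the usual $n^{-1/4}$ rate.

Two results on inference follow. The first validates the uncorrected influence function for general losses and general inferential parameters. The second removes every convergence-rate condition in the linear triangular model with independent instruments.

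Section 2 summarizes the results, and Section 3 gives the model. Section 4 constructs the generated regressors and establishes their optimality. Section 5 treats inference, Section 6 collects the estimation steps, and Section 7 concludes. Proofs are in the Appendix.

## 2 A Framework for the Cost of a Generated Regressor

We observe independent copies $W_1,\dots,W_n$ of $W=(Y,X,T,Z)$, consisting of an outcome, individual characteristics, a scalar treatment and the first-stage covariates. The vector $Z$ contains the instruments and may share components with $X$. The first stage is

$$T=g(Z)+V.$$

A researcher who observed $V$ would base inference on sample moments

$$S_n(F)=\frac1n\sum_{i=1}^nF(W_i,V_i).$$

We measure the cost of generating $V$ by how accurately these infeasible moments can be reproduced. Write

$$\|F\|_k^2=\operatorname*{ess\,sup}_z\ \mathbb E\Big[\max_{1\le j\le k}\sup_v|\partial_v^jF(W,v)|^2\ \Big|\ Z=z\Big].$$

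If $V$ is bounded, $F$ may be cut off smoothly outside a neighborhood of its support.

Replacing $g$ by an estimator $\hat g$ changes $S_n(F)$, to first order, by

$$-\mathbb E[\alpha(Z)(\hat g-g)(Z)],\qquad \alpha(z)=\mathbb E[\partial_vF(W,V)\mid Z=z].\tag{1}$$

The function $\alpha$ is the first-stage Riesz representer. We treat it as unknown and impose no smoothness on it. When $\alpha\ne0$, the available methods compare as follows, ignoring factors $n^\epsilon$.

| First stage | Distance from $S_n(F)$ | Negligible when |
|---|---|---|
| Least squares, with a debiasing term | $n^{-1/2}$ at best | never |
| Boundary estimator, plugged in | $n^{-\beta/(\beta+d)}$ | $\beta>d$ |
| Section 4 (minimax) | $n^{-r}$ | $\beta>d/2$ |

## 3 Model Setting and Examples

**Assumption 1.** For known $\beta>0$ and $C_0\ge2$:

(i) $Z$ has a density on $[0,1]^d$ with values in $[1/C_0,C_0]$.

(ii) The Hölder norm of $g$ of order $\beta$ is at most $C_0$.

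(iii) $V\ge0$. On $[0,1/C_0]$, the conditional law of $V$ given $Z=z$ has a density $f(v\mid z)$ that takes values in $[1/C_0,C_0]$ and is $C_0$-Lipschitz in $v$.

The density of $Z$, the density $f(v\mid z)$, and the conditional law of $(Y,X)$ may all be arbitrarily rough in $z$.

The substantive condition is (iii), which gives the residual the same sharp lower endpoint for every $z$. Placing that endpoint at zero is a normalization. If $\mathbb E[V\mid Z]$ is also constant, then $V$ differs from the least squares residual by a constant, which the control function absorbs.

Ding and Shi (2024, Assumption 4) and Mammen et al. (2012, Assumption 1) bound the *marginal* density of the generated regressor away from zero on its support. We need the conditional version, with Lipschitz continuity near one endpoint. The marginal and conditional bounds coincide when $V$ is independent of $Z$. One-sided errors such as exponential errors are covered, while Gaussian errors are not.

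**EXAMPLE 1** (*General loss with a control function*). Let $b(x,v)=(m(v),\theta(x)')'$ collect the control function and the parameter functions. They satisfy $\mathbb E[\ell_b(Y,T,b(X,V))\mid X,V]=0$ for a smooth loss $\ell$, where subscripts denote derivatives. The target is $\mu=\mathbb E[H(X,b(X,V))]$. With $\Lambda(x,v)=\mathbb E[\ell_{bb}\mid X=x,V=v]$, the score of Ding and Shi is

$$\psi(W,v)=H(X,b(X,v))-H_b(X,b(X,v))\,\Lambda(X,v)^{-1}\ell_b(Y,T,b(X,v)).\tag{2}$$

**EXAMPLE 2** (*Linear triangular model*). Let $Z$ be independent of $(X,V)$, and let

$$Y=\theta_0(X)+\theta_1(X)T+m(V)+\varepsilon,\qquad \mathbb E[\varepsilon\mid X,Z,V]=0.\tag{3}$$

The target is $\mu=\mathbb E\theta_1(X)$. Put $\sigma_g^2=\operatorname{Var}g(Z)>0$. With squared loss, and with $\theta_0+m$ treated as a single intercept, (2) becomes

$$\psi(W,v)=\theta_1(X)+\frac{T-v-\mathbb Eg(Z)}{\sigma_g^2}\{Y-\theta_0(X)-\theta_1(X)T-m(v)\}.\tag{4}$$

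We write $\Psi_0=\operatorname{Var}\psi(W,V)$ for its variance.

## 4 Generated Regressors by Multiscale Boundary Correction

In parametric regression, a jump in the error density permits estimation at rate $n^{-1}$ (Chernozhukov and Hong, 2004). The nonparametric rate is $n^{-\beta/(\beta+d)}$ (Korostelev and Tsybakov, 1993; Jirak et al., 2014).

Two papers are closest to this section. Drees et al. (2019) show that the empirical distribution of boundary residuals can be root-$n$ equivalent to that of the errors. They have one covariate, identically distributed errors, and $\beta>1$. Reiß and Selk (2017) estimate linear functionals of a univariate boundary at rate $n^{-(\beta+1/2)/(\beta+1)}$, with a known weight function and homogeneous errors. We borrow their idea of correcting a boundary estimator by counting observations close to it.

Here both the weight $\alpha(z)$ and the endpoint density $f(0\mid z)$ are unknown and rough. A count measures the first-stage error multiplied by $f(0\mid z)$, and this factor cannot be estimated uniformly well at any point. We instead invert its local averages, passing from coarse to fine scales.

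### 4.1 Construction

Split the sample into two halves. The regressors for each half are generated from the other half, which is divided equally into a *learning part* and a *correction part*. Throughout this section, a polynomial in $z$ has degree less than $\beta$.

**Assumption 2** (Pilot). An estimator $\check g$ computed from the learning part satisfies $\mathbb P(\|\check g-g\|_\infty\le\delta)\to1$, for a known sequence

$$\delta\ge\delta^*:=(n^{-1}\log^5n)^{\beta/(\beta+d)}.$$

Any learner with such a sup-norm guarantee is allowed. One is always available, namely the following version of the estimator of Jirak et al. (2014).

**Lemma 1.** Partition $[0,1]^d$ into $K_0\asymp(n/\log^2n)^{d/(\beta+d)}$ equal cubes. On each cube $Q$, let $\check g$ maximize $\int_Qp$ among polynomials $p$ with $p(Z_i)\le T_i$ for all learning observations in $Q$. Under Assumption 1, this pilot satisfies Assumption 2 with $\delta=\delta^*$.

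Fix $\epsilon\in(0,1)$ and an integer $M\ge1$. Let $L=\lceil\log^2n\rceil$ and $J=\lceil2/\epsilon\rceil+1$. Let $n'$ be the largest power of $2^d$ not exceeding $n/\log^3n$. For powers $K_1\le\dots\le K_J=K$ of $2^d$, let $\mathcal Q_j$ be the partition into $K_j$ equal cubes, and set

$$N_j=n'/K_j,\qquad h_j=L/N_j.$$

Take $K_1$ to be the smallest power for which $h_1\ge\delta$. Choose $K\in[K_1,n^{1-\epsilon}]$, and choose the intermediate values so that $K_{j+1}/K_j\le n^\epsilon$. Then

$$h_1\asymp\delta,\qquad K_1\asymp n\delta/\log^5n,\qquad K_1^{-\beta/d}\le C\delta,\qquad h_J\to0.\tag{5}$$

Let $R$ be an orthonormal basis of the polynomials on the unit cube. Let $R_Q$ be its composition with the affine map of $Q$ onto that cube.

*Step 1: raise the pilot.* Project $\check g$ in $L^2(dz)$ onto the piecewise polynomials on $\mathcal Q_1$. By (5), the projection is within $C_1\delta$ of $g$ for a known $C_1$ whenever $\|\check g-g\|_\infty\le\delta$. Add $C_1\delta$ and call the result $\bar g$. Then $\Delta=\bar g-g$ lies in $[0,2C_1\delta]$. Define

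$$\bar V=T-\bar g(Z),\qquad A=1\{\bar V<0\},\qquad B_j=h_j^{-1}1\{0\le\bar V<h_j\}.$$

Assumption 1(iii) gives

$$\mathbb E[A\mid Z]=f(0\mid Z)\Delta(Z)+O(\delta^2),\qquad \mathbb E[B_j\mid Z]=f(0\mid Z)+O(h_j).\tag{6}$$

*Step 2: form batches.* Divide the correction part into $MJ$ blocks of equal size. One run of Steps 2–4 uses $J$ of these blocks, one for each stage $j$. At stage $j$, take the first $(L+1)N_j$ observations of the block that fall in $Q\in\mathcal Q_j$, and divide them into $L+1$ batches of size $N_j$. If some cube has too few observations, stop and use the pilot residuals.

*Step 3: invert the local Gram matrix.* Put $\gamma=C_0^{-3}$. For $s\le L$, let $\hat G_s$ be the average of $R_Q(Z)R_Q(Z)'B_j$ over batch $s$. Set $\Gamma_s=I-\gamma\hat G_s$ if this matrix has operator norm at most $1-\gamma^2/2$, and set $\Gamma_s=0$ otherwise. Define

$$\hat\Omega_Q=\gamma\Big(I+\sum_{s=1}^L\Gamma_1\cdots\Gamma_s\Big).$$

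*Step 4: correct the pilot.* For $j=1,\dots,J$ and $z\in Q\in\mathcal Q_j$, let

$$\hat D_j(z)=R_Q(z)'\hat\Omega_Q\,\frac1{N_j}\sum_{i}R_Q(Z_i)\Big\{A_i-\sum_{k<j}\hat D_k(Z_i)B_{k,i}\Big\},\tag{7}$$

where $i$ runs over the last batch in $Q$. The corrected first stage is $\tilde g=\bar g-\sum_j\hat D_j$.

*Step 5: jackknife.* The $M$ runs give $\tilde g^{(1)},\dots,\tilde g^{(M)}$. For $l=1,\dots,M$, define

$$\hat V_{il}=T_i-\frac1l\sum_{s\le l}\tilde g^{(s)}(Z_i),\qquad w_l=\prod_{s\le M,\,s\ne l}\frac{l}{l-s}.$$

The feasible counterpart of $S_n(F)$ is

$$\hat S_n(F)=\frac1n\sum_{i=1}^n\sum_{l=1}^Mw_lF(W_i,\hat V_{il}).\tag{8}$$

The generated regressors and the weights do not depend on $F$.

In (7), each earlier correction $\hat D_k$ keeps its own window $h_k$. A narrow window keeps the bias of a coarse correction small, and a wide window keeps a noisy fine correction from being amplified. The series in Step 3 is related to the inverse-Gram expansions of Robins et al. (2008). Step 5 is the generalized jackknife of Schucany et al. (1971).

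### 4.2 Convergence Rate

**Theorem 1.** Under Assumptions 1 and 2,

$$\hat S_n(F)-S_n(F)=\|F\|_{M+1}\cdot O_P\Big(n^\epsilon\Big\{\sqrt{\delta/n}+\delta^2+K^{-\beta/d}+\delta(K/n)^M\Big\}\Big).$$

The bound is uniform over $F$ and over any class of laws on which the assumptions hold uniformly. On each half of the sample, $F$ may depend on the learning part of the other half.

**Corollary 1.** Suppose Assumptions 1 and 2 hold. The tuning parameters can be chosen to give each of the following bounds on $(\hat S_n(F)-S_n(F))/\|F\|_{M+1}$.

(a) With the pilot of Lemma 1, the bound is $O_P(n^{-r+\epsilon'})$ for any prescribed $\epsilon'>0$.

(b) If $\beta>d/2$ and $\delta\le n^{-1/4-c}$ for some $c>0$, the bound is $O_P(n^{-1/2-\kappa})$ for some $\kappa\in(0,1/4)$. The pilot of Lemma 1 qualifies.

(c) If $\beta>d/\sqrt3$, then (b) holds with the pilot of Lemma 1 and $M=1$.

In case (c), a single generated regressor can be substituted for $V$ as though it had been observed.

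### 4.3 Minimax Optimality

The exponent cannot be improved, even for the cross moment of the outcome and the residual.

**Theorem 2.** Let $\mathcal P$ be the set of laws satisfying Assumption 1 for which $|Y|\le1$ and $V$ is uniform on $[0,1]$ and independent of $Z$. For every $\epsilon>0$,

$$\liminf_{n\to\infty}\ \inf_{\hat S}\ \sup_{P\in\mathcal P}\ P\Big(\Big|\hat S-\frac1n\sum_{i=1}^nY_iV_i\Big|\ge n^{-r-\epsilon}\Big)\ge\frac12,$$

where the infimum is over all statistics.

Thus $r$ is the minimax exponent. Its two branches meet at $\beta=d/\sqrt2$, and $r>1/2$ exactly when $\beta>d/2$. When $\beta<d/2$, the theorem implies that $\mathbb E[YV]$ is not even root-$n$ estimable uniformly over $\mathcal P$.

## 5 Semiparametric Inference and Influence Function

The standard theory of generated regressors starts from a regular first stage (Newey, 1994; Newey et al., 1999; Hahn and Ridder, 2013; Mammen et al., 2016). For least squares, the term (1) contributes $-\alpha(Z)(V-\mathbb EV)$ to the influence function. Escanciano and Pérez-Izquierdo (2026) add an estimate of this term to the score. Theorem 1 lets us eliminate it.

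### 5.1 Influence Function

Theorem 4 of Ding and Shi (2024) presents (2) as already accounting for the first stage. In Example 2, differentiating (4) gives

$$\alpha(Z)=-\frac{g(Z)-\mathbb Eg(Z)}{\sigma_g^2}\,\mathbb Em'(V).$$

This is nonzero whenever $\mathbb Em'(V)\ne0$, so the score is not orthogonal to $g$. With a least squares first stage and the usual correction, the asymptotic variance is

$$\Psi_0+\{\mathbb Em'(V)\}^2\operatorname{Var}(V)/\sigma_g^2.$$

The extra term can dominate. Suppose that $\theta_1$ is constant, $m$ is linear and $\varepsilon$ is homoskedastic. The variance is then $\Psi_0/(1-\rho^2)$, where $\rho$ is the correlation between $m(V)+\varepsilon$ and $V$. At $\rho=0.9$, this is more than five times $\Psi_0$.

Some irregularity in the law of $V$ is needed to remove this cost. Suppose instead that $f(\cdot\mid z)$ is absolutely continuous on $\mathbb R$, with finite mean Fisher information, and that $\|F\|_2<\infty$ and $\alpha\ne0$. Choose a smooth $\dot g$ with $\mathbb E[\alpha\dot g]\ne0$. Replace $g$ by $g+n^{-1/2}\dot g$, keeping the law of $(Z,V)$ and the law of $(Y,X)$ given $(T,Z)$. The two sequences of sample laws are contiguous. Their infeasible moments, evaluated on the same data, differ by $n^{-1/2}\{\mathbb E[\alpha\dot g]+o_P(1)\}$. No statistic can track both to $o_P(n^{-1/2})$.

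### 5.2 Asymptotic Normality

Let $\psi$ be any score with $\mathbb E\psi(W,V)=\mu$ and $\Psi=\operatorname{Var}\psi(W,V)\in(0,\infty)$. For each half of the sample, let $\hat\psi$ be a fitted score computed from the learning part of the other half. Take $M$ and $\kappa$ from Corollary 1(b).

**Assumption 3.** With expectations taken over a new observation:

(i) $\mathbb E\hat\psi(W,V)-\mu=o_P(n^{-1/2})$ and $\mathbb E[(\hat\psi-\psi)^2(W,V)]=o_P(1)$.

(ii) $\|\hat\psi\|_{M+1}=O_P(n^{\kappa/2})$.

Part (i) is the usual DML requirement when $V$ is observed. In Example 1, suppose that $H$ and $\ell$ have bounded derivatives of the orders used below and that $\hat\Lambda^{-1}$ is bounded. Expanding $H$ and $\ell_b$ to second order gives

$$\mathbb E[\hat\psi(W,V)\mid X,V]-H(X,b)=O\big(|\hat b-b|^2+|\hat b-b|\,|\hat\Lambda-\Lambda|\big).$$

The rates $o_P(n^{-1/4})$ assumed by Ding and Shi therefore give the bias condition. Part (ii) asks that the fitted functions be smooth in $v$, so networks should use smooth activations in that input.

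Define $\hat\mu=\hat S_n(\hat\psi)$, using on each half its own fitted score. Let $\hat\Psi$ be the sample variance of $\hat\psi(W_i,\hat V_{i1})$.

**Theorem 3.** Under the conditions of Corollary 1(b) and Assumption 3,

$$\sqrt n(\hat\mu-\mu)=\frac1{\sqrt n}\sum_{i=1}^n\{\psi(W_i,V_i)-\mu\}+o_P(1),\qquad \sqrt n\,\hat\Psi^{-1/2}(\hat\mu-\mu)\xrightarrow{d}N(0,1).$$

In particular, the influence function can be taken to be (2), with no first-stage term. If $\psi$ is efficient in the model where $g$ is known, then $\hat\mu$ attains that model's efficiency bound.

### 5.3 Independent Instruments without Rate Conditions

The threshold $d/2$ concerns methods that serve every second stage. In Example 2, a suitable basis for the control function removes the need for smoothness altogether.

Let $\mathcal M(\lambda)=\mathbb Ee^{\lambda V}$ for complex $\lambda$. If $\mathcal M(\lambda)=0$, independence gives

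$$\mathbb E[e^{\lambda(T-\hat g(Z))}\mid Z]=0\quad\text{for every fixed function }\hat g.$$

Such an exponential can be used as a control, however poor the first stage is.

For an entire function $\mathcal N$ that is real on $\mathbb R$, let $\mathcal E_\tau[\mathcal N]$ be the span of the real and imaginary parts of the functions $v^je^{\lambda v}$. Here $\lambda$ ranges over the zeros of $\mathcal N$ in $|\lambda|<\tau$, and $j$ is less than the multiplicity of $\lambda$. These are the mean-periodic exponentials of Schwartz (1947). Mackey et al. (2018) and Jin et al. (2025) also exploit non-Gaussian treatment noise to weaken rate conditions. Our concern is whether doing so must lose efficiency.

**Assumption 4.** Model (3) holds with $Z$ independent of $(X,V)$, and:

(i) $g,\theta_0,\theta_1$ are bounded, $m(V)$ and $\varepsilon$ are square integrable, and $\sigma_g^2>0$.

(ii) $V$ has a density on $[0,1]$, and $\min\{\mathbb P(V\le t),\mathbb P(V\ge1-t)\}\ge ct^2$ for some $c>0$ and all $t\in(0,1)$.

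(iii) The learners $\hat g,\hat\theta_0,\hat\theta_1$ are trained on an independent sample, are uniformly bounded, and are consistent in $L^2$.

Assumptions 1 and 2 are not imposed here, and $X$ and $Z$ may take values in arbitrary spaces.

Put $\hat V=T-\hat g(Z)$ and $\hat U=Y-\hat\theta_0(X)-\hat\theta_1(X)T$. Let $\hat{\mathcal M}(\lambda)=n^{-1}\sum_ie^{\lambda\hat V_i}$. Let $\hat m\in\mathcal E_\tau[\hat{\mathcal M}]$ minimize $\sum_i\{\hat U_i-\hat m(\hat V_i)\}^2$. With $\operatorname{Cov}_n$ denoting sample covariance, define

$$\hat\mu_\tau=\frac1n\sum_{i=1}^n\hat\theta_1(X_i)+\frac{\operatorname{Cov}_n(\hat g(Z),\hat U-\hat m(\hat V))}{\operatorname{Cov}_n(\hat g(Z),T)}.$$

**Theorem 4.** Suppose Assumption 4 holds and $\mathcal M$ has no zero of modulus $\tau$. Let $m_\tau$ be the $L^2(V)$ projection of $m$ on $\mathcal E_\tau[\mathcal M]$. Then $\sqrt n(\hat\mu_\tau-\mu)\xrightarrow{d}N(0,\Psi(\tau))$, where

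$$\Psi(\tau)=\Psi_0+\operatorname{Var}\{m(V)-m_\tau(V)\}/\sigma_g^2.$$

Moreover, $\Psi(\tau)\downarrow\Psi_0$ as $\tau\to\infty$.

The exponent 2 in Assumption 4(ii) cannot be raised. For a Beta$(a,a)$ density $f$ with $a>2$, the function $f'/f$ is square integrable and satisfies $\mathbb E[(f'/f)(V)e^{\lambda V}]=-\lambda\mathcal M(\lambda)$. It is thus orthogonal to every $\mathcal E_\tau[\mathcal M]$ but not to $v$. The last conclusion of Theorem 4 then fails for $m(v)=v$.

## 6 Estimation Procedure

The estimator of Theorem 3 is computed in three stages for each half of the sample.

1. **First stage.** Fit the pilot on the learning part of the other half. Use the correction part to form $\hat V_{i1},\dots,\hat V_{iM}$.
2. **Second stage.** Fit the parameter functions, the control function and the Hessian on the learning part, with pilot residuals as inputs. These inputs have error $o(n^{-1/4})$ in sup norm.
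3. **Third stage.** Average the score at each of the $M$ generated regressors, and combine the averages with the weights $w_l$.

Pooling the two halves gives $\hat\mu$, and $\hat\mu\pm1.96(\hat\Psi/n)^{1/2}$ is an asymptotic 95% confidence interval.

## 7 Conclusion

When the first-stage residual has a fixed sharp endpoint, the minimax cost of generating it has exponent $r$. For $\beta>d/2$ this cost is negligible, and smooth second-stage models can be analyzed with the influence function for observed residuals.

The results have limits. The endpoint assumption is substantive: if the lower endpoint of the least squares residual varies with $z$, our method recovers the distance from the frontier, which is a different variable. Generated propensity scores are not covered. We leave open the case $\beta=d/2$, the subpolynomial factors in the rate, and adaptation to unknown $\beta$. The tuning constants were chosen for the proofs, and we have not studied finite-sample performance.

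# APPENDIX: PROOFS OF RESULTS

## Appendix A: Convergence of the Generated Regressors

Constants $c,C>0$ depend only on $d,\beta,C_0,\epsilon,M$, and $n$ is large. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. We use two standard facts. First, $g$ is within $CK_j^{-\beta/d}$ of a polynomial on each cube of $\mathcal Q_j$. Second, $\sup_Q|p|\le C|Q|^{-1}\int_Q|p|$ for every polynomial $p$ and cube $Q$.

### A.1 Proof of Lemma 1

Let $u$ be a polynomial on the unit cube with $\int u\ge0$. Then $\max u\ge\frac12\int|u|\ge2c\|u\|_\infty$, and the Lipschitz constant of $u$ is at most $C\|u\|_\infty$. Hence there is a fixed subdivision into subcubes such that every such $u$ is at least $c\|u\|_\infty$ throughout one of them.

Subdivide each $Q$ in this way and put $h_0=K_0^{-\beta/d}$. Every subcube contains a learning observation with $V_i\le h_0$, except on an event of probability at most $CK_0e^{-cnh_0/K_0}$. This is negligible, since $nh_0/K_0\asymp\log^2n$.

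Choose a polynomial $p_0$ with $g-Ch_0\le p_0\le g$ on $Q$. It is feasible. Let $p$ be feasible with $\int_Qp\ge\int_Qp_0$, and set $u=p-p_0$. At one of the observations just described,

$$c\sup_Q|u|\le u(Z_i)\le T_i-p_0(Z_i)\le Ch_0.$$

The maximum is therefore attained, and $\|\check g-g\|_\infty\le Ch_0=o(\delta^*)$. □

### A.2 Properties of One Corrected First Stage

Condition on a learning part for which $\|\check g-g\|_\infty\le\delta$.

A block has at least $cn/K_j$ expected observations in each cube of $\mathcal Q_j$. Step 2 needs only $O(n/(K_j\log n))$ of them, and $n/K_j\ge n^\epsilon$. By Chernoff's bound, a shortage has negligible probability. We may therefore extend every block to an infinite independent sequence. All batches are then independent, and a batch in $Q$ is an independent sample from the law of $W$ given $Z\in Q$.

**Lemma 2.** The error $e=g-\tilde g=\sum_j\hat D_j-\Delta$ has the following properties.

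(a) Its restrictions to the cubes of $\mathcal Q_1$ are independent, and $\|e\|_\infty\le n^C$.

(b) $\sup_z|\mathbb Ee(z)|\le Cn^\epsilon(\delta^2+K^{-\beta/d})$.

(c) Outside an event of negligible probability, $\|e\|_\infty\le Ch_J$ and $\int_Q|e|\le C\delta/K_1$ for every $Q\in\mathcal Q_1$.

*Proof.* (a) The partitions are nested. On a cube of $\mathcal Q_1$, formula (7) therefore uses only batches inside that cube. We have $\|\hat\Omega_Q\|\le2/\gamma$ and $B_j\le n$, and $J$ is fixed. The bound follows by induction on $j$.

(b) For $Q\in\mathcal Q_j$, let $G_Q=\mathbb E[R_QR_Q'B_j\mid Z\in Q]$. Since $\mathbb E[B_j\mid Z]\in[1/C_0,C_0]$, the eigenvalues of $G_Q$ lie in $[\gamma,1/\gamma]$. Thus $\|I-\gamma G_Q\|\le1-\gamma^2$.

Each entry of $\hat G_s$ averages $N_j$ independent terms whose size and variance are at most $C/h_j$. Since $N_jh_j=L$, Bernstein's inequality shows that $\Gamma_s$ is truncated with probability at most $Ce^{-cL}$. Hence $\mathbb E\Gamma_s-(I-\gamma G_Q)$ is negligible. By independence,

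$$\mathbb E\hat\Omega_Q=\gamma\sum_{s=0}^L(\mathbb E\Gamma_1)^s=G_Q^{-1}+\text{negligible}.$$

Define the operator $\Pi_j\phi=R_Q'G_Q^{-1}\mathbb E[R_QB_j\phi(Z)\mid Z\in Q]$ on each $Q\in\mathcal Q_j$. It reproduces piecewise polynomials, and $\|\Pi_j\phi\|_\infty\le C\|\phi\|_\infty$.

Let $D_j=\mathbb E\hat D_j$, $\Delta_j=\Delta-\sum_{k\le j}D_k$, and $x_j=\|\Delta_j\|_\infty$. In (7), the matrix $\hat\Omega_Q$, the last batch and the earlier corrections are independent. Consequently,

$$D_j=\Pi_j\phi_j+\text{negligible},\qquad \phi_j=\frac{\mathbb E[A\mid Z]-\sum_{k<j}D_k\,\mathbb E[B_k\mid Z]}{\mathbb E[B_j\mid Z]}.$$

We have $|D_k|\le x_{k-1}+x_k$, and $h_k$ is nondecreasing. So (6) gives

$$\|\phi_j-\Delta_{j-1}\|_\infty\le C\Big(\delta^2+\sum_{k\le j}h_kx_{k-1}\Big).$$

The function $\Delta_{j-1}+g$ is a piecewise polynomial on $\mathcal Q_j$, so $\|\Delta_{j-1}-\Pi_j\Delta_{j-1}\|_\infty\le CK_j^{-\beta/d}$. Therefore

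$$x_j\le C\Big(K_j^{-\beta/d}+\delta^2+\sum_{k\le j}h_kx_{k-1}\Big),\qquad x_0\le C\delta.\tag{9}$$

Put $\eta=n^\epsilon(\delta^2+K^{-\beta/d})$. The quantity $h_kK_k^{-\beta/d}$ is proportional to a power of $K_k$, so its maximum occurs at $k=1$ or $k=J$. By (5), for $k\ge2$,

$$h_kK_{k-1}^{-\beta/d}\le n^\epsilon h_{k-1}K_{k-1}^{-\beta/d}\le C\eta.$$

Also $h_1x_0\le C\delta^2$. Induction in (9) now gives $x_j\le C(K_j^{-\beta/d}+\eta)$ for $j\ge1$. Since $\mathbb Ee=-\Delta_J$, this proves (b).

(c) Let $k\le j$. The last batches of stage $j$ contain exactly $N_k$ observations in each cube of $\mathcal Q_k$. These observations are independent, and each has $\bar V<h_k$ with probability at most $Ch_k$. By Chernoff's bound, outside an event of negligible probability, at most $CL$ of them have $\bar V<h_k$, simultaneously for all $k\le j$ and all cubes. We work on this event.

By (7), for $Q\in\mathcal Q_j$,

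$$\sup_Q|\hat D_j|\le\frac C{N_j}\sum_i\Big\{A_i+\sum_{k<j}|\hat D_k(Z_i)|B_{k,i}\Big\}.\tag{10}$$

Suppose that $\|\hat D_k\|_\infty\le Ch_k$ for all $k<j$. Then each summand is bounded and vanishes unless $\bar V_i<h_j$. Hence $\|\hat D_j\|_\infty\le CL/N_j=Ch_j$. By induction, $\|e\|_\infty\le Ch_J$.

Next fix $Q_1\in\mathcal Q_1$. Multiply (10) by $1/K_j$ and sum over $Q\subset Q_1$. This gives

$$\int_{Q_1}|\hat D_j|\le\frac{CL}{n'}\Big\{1+\sum_{k<j}\frac1{h_k}\sum_{Q'\in\mathcal Q_k,\,Q'\subset Q_1}\sup_{Q'}|\hat D_k|\Big\}\le C\Big\{\frac{h_1}{K_1}+\sum_{k<j}\int_{Q_1}|\hat D_k|\Big\},$$

where we used $L/n'=h_k/K_k$ for every $k$. A second induction gives $\int_{Q_1}|\hat D_j|\le C\delta/K_1$, which proves (c). □

### A.3 Proof of Theorem 1

It suffices to treat one half of the sample, with $\|F\|_{M+1}=1$. Let $e_l$ be the average of the errors from the first $l$ runs, so that $\hat V_{il}=V_i+e_l(Z_i)$. Parts (a) and (c) of Lemma 2 hold for each $e_l$. The difference to be bounded is the average over this half of

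$$\Xi(W)=\sum_lw_l\{F(W,V+e_l(Z))-F(W,V)\}.$$

Here we used $\sum_lw_l=1$. Indeed, the $w_l$ are the Lagrange weights for evaluation at zero from the nodes $1/l$. They satisfy

$$\sum_lw_l\,p(1/l)=p(0)\quad\text{for every polynomial }p\text{ of degree less than }M.\tag{11}$$

*Step 1: noise from the evaluation sample.* Given the $e_l$, the average of $\Xi$ has variance at most $Cn^{-1}\sum_l\int e_l^2$. By Lemma 2(a) and (c), the expectation of this variance is at most $C\delta/n$.

*Step 2: noise from the correction part.* The conditional mean of $\Xi$ is $\sum_{Q\in\mathcal Q_1}\xi_Q$, where $\xi_Q=\mathbb E[\Xi\,1\{Z\in Q\}\mid e_1,\dots,e_M]$. The $\xi_Q$ are independent, and $|\xi_Q|\le C\sum_l\int_Q|e_l|$. By Lemma 2 and (5),

$$\operatorname{Var}\Big(\sum_Q\xi_Q\Big)\le C\delta^2/K_1\le C\delta\log^5n/n.$$

*Step 3: bias.* Fix $z$ and $1\le k\le M$. Expanding the $k$th power of an average of independent copies gives

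$$\mathbb Ee_l(z)^k=\sum_{\mathcal S}\frac{l(l-1)\cdots(l-|\mathcal S|+1)}{l^k}\prod_{S\in\mathcal S}\mathbb Ee(z)^{|S|},$$

where $\mathcal S$ runs over the partitions of $\{1,\dots,k\}$. This is a polynomial in $1/l$ of degree at most $k-1$, with constant term $\{\mathbb Ee(z)\}^k$. By (11),

$$\sum_lw_l\,\mathbb Ee_l(z)^k=\{\mathbb Ee(z)\}^k.$$

Expand $F$ to order $M$ in $v$. Since $\sup_z|\mathbb Ee(z)|\le C$, Lemma 2 yields

$$|\mathbb E\Xi|\le C\sup_z|\mathbb Ee(z)|+C\sum_l\mathbb E\int|e_l|^{M+1}\le Cn^\epsilon(\delta^2+K^{-\beta/d})+C\delta h_J^M.$$

Finally, $h_J\le C(K/n)\log^5n$. Chebyshev's inequality completes the proof. □

### A.4 Proof of Corollary 1

For (a) and (b), take $\epsilon$ small, $K\asymp n^{1-\epsilon}$ and $M=\lceil1/\epsilon\rceil$. Then $K\ge K_1$ and $(K/n)^M\le C/n$. The bound in Theorem 1 is at most a constant times

$$n^{\epsilon(1+\beta/d)}\{\sqrt{\delta/n}+\delta^2+n^{-\beta/d}\}.$$

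This proves (b). The pilot of Lemma 1 qualifies because $\beta/(\beta+d)>1/3$ when $\beta>d/2$.

For $\delta=\delta^*$, the three terms in braces have exponents $(2\beta+d)/(2\beta+2d)$, $2\beta/(\beta+d)$ and $\beta/d$, up to logarithms. The middle exponent is at least $\min\{\beta/d,1\}\ge r$. This proves (a).

For (c), put $x=\beta/d$ and $K\asymp n^s$. With $M=1$ and $\epsilon$ small, it suffices that

$$\max\Big\{\frac1{2x},\frac1{1+x}\Big\}<s<\min\Big\{1,\frac12+\frac x{1+x}\Big\}.$$

Such an $s$ exists when $3x^2>1$. □

## Appendix B: Proof of Theorem 2

Fix a nonzero smooth function $0\le\varphi\le1$ with compact support in the interior of the left half $\{z_1<1/2\}$ of the unit cube. For a partition into $K$ equal cubes, let $\varphi_Q$ be its rescaling to $Q$. We use first stages

$$g=a\sum_Q\sigma_Q\varphi_Q,\qquad \sigma_Q\in\{0,1\},\qquad a=cK^{-\beta/d}.$$

For small $c$, these satisfy Assumption 1(ii) and $a\le1/4$. Throughout, $V$ is uniform and independent of $Z$, and $X$ is constant. Since $n^{-1}\sum_iY_iT_i$ is observed, the problem is to estimate

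$$G_n=n^{-1}\sum_iY_ig(Z_i).$$

### B.1 The Exponent $\beta/d$

We use moment matching, as in Wu and Yang (2019), and hide the perturbation in a rough design density. Aronow and Lopatto (2026) obtain lower bounds under rough design for a different functional.

Fix $\epsilon_1>0$. Take $K\asymp n^{1+\epsilon_1}$ and an integer $q>1/\epsilon_1$. Let $\rho$ be uniform on $[1/2,3/2]$. By linear independence of the monomials, there is a polynomial $\pi$, bounded by one in absolute value on this interval, with

$$\mathbb E[\pi(\rho)\rho^k]=0\quad(1\le k\le q),\qquad \mathbb E\pi(\rho)>0.$$

Define two priors, indexed by $\pm$, under which the cubes are independent. In each cube, draw $\rho$ and an independent fair sign $\varsigma$. Then set $\sigma=1$ with probability $\{1\pm\varsigma\pi(\rho)\}/2$.

Given these variables, $Z$ has density $\rho$ on the left half of the cube and $2-\rho$ on the right half. The outcome takes values $\pm1$. Its conditional mean is zero on the right half, and on the left half it is

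$$\mathbb E[Y\mid Z,T]=\frac{\varsigma}{2\rho}\,\iota(T),\qquad \iota(t)=1\{1/4<t<3/4\}.$$

All these laws belong to $\mathcal P$, and every cube has probability $1/K$.

*The priors are indistinguishable.* The density of one observation $(y,t,z)$ is $1\{0\le t-a\sigma\varphi_Q(z)\le1\}$ multiplied by

$$\tfrac12\{\rho+y\varsigma\iota(t)/2\}\ \text{ on the left half},\qquad \tfrac12(2-\rho)\ \text{ on the right half}.$$

For at most $q$ observations in one cube, let $p_\sigma$ be the product of their densities. The two mixture densities differ by $\mathbb E[\varsigma\pi(\rho)(p_1-p_0)]$.

Only the indicators depend on $\sigma$. If their products differ for $\sigma=0$ and $\sigma=1$, then some observation lies in the left half and has $\iota(t)=0$. That observation contributes the factor $\rho/2$. Hence $p_1-p_0$ is always a polynomial in $\rho$ of degree at most $q$ with no constant term, and the two mixture densities coincide.

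The assignment of observations to cubes has the same law under both priors. Some cube receives more than $q$ observations with probability at most $K(n/K)^{q+1}\to0$. The total variation distance between the two mixtures therefore tends to zero.

*The targets are separated.* Given the parameters, $G_n/a$ has variance at most $1/n$ and mean $(4K)^{-1}\sum_Q\sigma_Q\varsigma_Q\int\varphi$. Under the two priors, it converges in probability to $\pm\frac18\mathbb E\pi(\rho)\int\varphi$.

Thus, for some $c'>0$, every statistic errs by at least $c'a$ with probability at least $1/2-o(1)$ under one of the priors. Since $a\asymp n^{-(1+\epsilon_1)\beta/d}$ and $\epsilon_1$ is arbitrary, this proves the theorem when $r=\beta/d$.

### B.2 The Exponent $(2\beta+d)/(2\beta+2d)$

This is the multivariate analogue of the rate in Reiß and Selk (2017). Take $Y=1$, a uniform design, $K\asymp n^{d/(\beta+d)}$, and independent fair $\sigma_Q$. Choose $c$ so that $na\le K/8$.

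An observation is compatible with both values of its $\sigma_Q$, except with probability at most $a$. With probability tending to one, at least $K/2$ cubes therefore contain only such observations. By Bernstein's inequality, with probability tending to one every cube also satisfies $\sum_i\varphi_Q(Z_i)\ge c'n/K$.

The likelihood is a product of indicators. The $\sigma_Q$ of those $K/2$ cubes thus remain independent and fair under the posterior, and each enters $G_n$ with a coefficient of at least $c'a/K$.

Erdős (1945) showed that a sum of $k$ independent fair Bernoulli variables, with coefficients at least $w$, lies in any interval of length less than $w$ with probability at most $C/\sqrt k$. It follows that any interval of length $o(a/\sqrt K)$ has vanishing posterior probability of containing $G_n$. Since $a/\sqrt K\asymp n^{-(2\beta+d)/(2\beta+2d)}$, this proves the remaining case. □

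## Appendix C: Influence Function and Asymptotic Properties

### C.1 Proof of Theorem 3

On each half of the sample, Corollary 1(b) and Assumption 3(ii) give

$$\hat S_n(\hat\psi)-S_n(\hat\psi)=O_P(n^{-1/2-\kappa/2}).$$

Conditionally on the learning part, the average of $(\hat\psi-\psi)(W_i,V_i)$ has mean $o_P(n^{-1/2})$ and variance $o_P(1/n)$, by Assumption 3(i). This proves the expansion, and the central limit theorem applies.

By Lemma 2, the conditional mean square of $\hat\psi(W,V+e_1(Z))-\hat\psi(W,V)$ is $O_P(n^\kappa\delta)=o_P(1)$. Hence $n^{-1}\sum_i\{\hat\psi(W_i,\hat V_{i1})-\psi(W_i,V_i)\}^2=o_P(1)$, and $\hat\Psi\to\Psi$ in probability. □

### C.2 Completeness of the Exponential Controls

**Lemma 3.** Under Assumption 4(ii), $\bigcup_\tau\mathcal E_\tau[\mathcal M]$ is dense in the mean-zero subspace of $L^2(V)$.

We use two classical results (Krein, 1947; Levin, 1996).

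- Suppose a nonzero entire function $\Theta$ is a quotient of bounded analytic functions in each of the left and right half-planes. Then it has exponential type, equal to the larger of the two numbers $\limsup_{t\to\infty}t^{-1}\log|\Theta(\pm t)|$.
- An entire function of exponential type zero that is bounded on a line is constant.

*Proof.* The elements of $\mathcal E_\tau[\mathcal M]$ have mean zero. Let $u\in L^2(V)$ have mean zero and be orthogonal to all of them. Then

$$\Theta(\lambda)=\mathbb E[u(V)e^{\lambda V}]/\mathcal M(\lambda)$$

is entire, and $\Theta(0)=0$. Its numerator and denominator are bounded in the left half-plane. They are bounded in the right half-plane after multiplication by $e^{-\lambda}$.

For $t>1$, we have $\mathbb Ee^{-tV}\ge e^{-1}\mathbb P(V\le1/t)\ge ct^{-2}$. The Cauchy–Schwarz inequality and dominated convergence give

$$|\Theta(-t)|^2\le\frac{\mathbb E[u(V)^2e^{-tV}]}{\mathbb Ee^{-tV}}=o(t^2).$$

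The same argument at the upper endpoint gives $|\Theta(t)|=o(t)$.

By the first result, $\Theta$ has type zero. So does the entire function $\Theta(\lambda)/\lambda$, which tends to zero along the real line. By the second result, it vanishes identically. Uniqueness of Laplace transforms gives $u=0$. □

### C.3 Proof of Theorem 4

By conditioning and passing to subsequences, we may treat the learners as deterministic sequences converging in $L^2$. Write $\mathbb P_n$ for the sample mean and $g_c=g(Z)-\mathbb Eg(Z)$.

Suppose that $\zeta_n\to\zeta$ in $L^2$ and $\operatorname{Cov}(\hat g,\zeta_n)=0$. Then

$$\operatorname{Cov}_n(\hat g,\zeta_n)=\mathbb P_n[g_c(\zeta-\mathbb E\zeta)]+o_P(n^{-1/2}).\tag{12}$$

This holds because $(\hat g-\mathbb E\hat g)(\zeta_n-\mathbb E\zeta_n)$ has mean zero and converges in $L^2$ to $g_c(\zeta-\mathbb E\zeta)$.

*Step 1: a basis.* Put $e=g-\hat g$ and $\mathcal M_e(\lambda)=\mathbb E\exp\{\lambda e(Z)\}$. Then $\mathcal M_e\to1$ uniformly on $|\lambda|\le\tau$. The variable $\hat V$ is bounded, so a power series expansion gives $\hat{\mathcal M}=\mathcal M\mathcal M_e+O_P(n^{-1/2})$ uniformly on this disc. By Rouché's theorem, $\hat{\mathcal M}$ and $\mathcal M$ have the same number $q$ of zeros there, with probability tending to one.

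For $\mathcal N$ with $q$ zeros inside the circle and none on it, define

$$\phi_j[\mathcal N](v)=\frac1{2\pi i}\oint_{|\lambda|=\tau}\frac{\lambda^je^{\lambda v}}{\mathcal N(\lambda)}\,d\lambda,\qquad 0\le j<q.$$

These functions are real, and they belong to $\mathcal E_\tau[\mathcal N]$ by the residue theorem. They form a basis, because a nonzero polynomial of degree less than $q$ cannot cancel all the poles.

We have $\phi_j[\hat{\mathcal M}]\to\phi_j[\mathcal M]$ locally uniformly in probability, and $\hat U\to m(V)+\varepsilon$ in $L^2$. The limiting Gram matrix is nonsingular because $V$ has a density. Hence the coefficients of $\hat m$ converge in probability to those of $m_\tau$.

*Step 2: the controls.* By definition,

$$\operatorname{Cov}_n(\hat g,\phi_j[\hat{\mathcal M}](\hat V))=\frac1{2\pi i}\oint\lambda^j\,\frac{\operatorname{Cov}_n(\hat g,e^{\lambda\hat V})}{\hat{\mathcal M}(\lambda)}\,d\lambda.$$

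The numerator is uniformly $o_P(1)$, since $\operatorname{Cov}(g,e^{\lambda V})=0$. Replacing $\hat{\mathcal M}$ by $\mathcal M\mathcal M_e$ therefore changes the integral by $o_P(n^{-1/2})$.

For large $n$, the function $\mathcal M_e$ has no zero in the disc. For every real $s$, Cauchy's theorem then gives

$$\mathbb E\,\phi_j[\mathcal M\mathcal M_e](V+s)=\frac1{2\pi i}\oint\frac{\lambda^je^{\lambda s}}{\mathcal M_e(\lambda)}\,d\lambda=0.$$

Thus $\phi_j[\mathcal M\mathcal M_e](\hat V)$ has conditional mean zero given $Z$, and (12) applies. Together with Step 1, this yields

$$\operatorname{Cov}_n(\hat g,\hat m(\hat V))=\mathbb P_n[g_c\,m_\tau(V)]+o_P(n^{-1/2}).$$

*Step 3: the expansion.* Let $t_n=\mathbb E[\theta_1-\hat\theta_1]\to0$. Independence and (3) give $\operatorname{Cov}(\hat g,\hat U-t_nT)=0$. By (12),

$$\operatorname{Cov}_n(\hat g,\hat U-t_nT)=\mathbb P_n[g_c(m-\mathbb Em+\varepsilon)]+o_P(n^{-1/2}).$$

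Also $\mathbb P_n\hat\theta_1+t_n=\mathbb P_n\theta_1+o_P(n^{-1/2})$, and $\operatorname{Cov}_n(\hat g,T)\to\sigma_g^2$ in probability. Therefore

$$\hat\mu_\tau-\mu=\mathbb P_n\Big[\theta_1-\mu+\frac{g_c\,\varepsilon}{\sigma_g^2}+\frac{g_c\,(m-\mathbb Em-m_\tau)}{\sigma_g^2}\Big]+o_P(n^{-1/2}).$$

The last term in brackets is uncorrelated with the others, which sum to $\psi(W,V)-\mu$. This gives the stated normal limit. Lemma 3 gives $\Psi(\tau)\downarrow\Psi_0$. □
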